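# Characterizing the Error a Fixed Distribution Forces at All Large Sample Sizes

Claude

*Autonomous unpublished manuscript*

Schuurmans showed that, for a continuous concept chain, one fixed domain distribution forces every learner to have expected error of order $1/t$ on some target, for *infinitely many* training sample sizes $t$. We ask how much error a fixed distribution can force at *all* large $t$. For a class of finite VC dimension, the answer is always smaller than $1/t$ by a power of $t$. We determine the exponent for every compact concept space with polynomial covering numbers. For smooth $d$-dimensional spaces we find the exact answer,

$$\frac{1}{2d}\Big(e\,\Delta\,\ln\big(1+\tfrac1d\big)\Big)^{-1/d}\;\frac{(\ln t)^{1-1/d}}{t^{1+1/d}},$$

where $\Delta$ is a packing density. For the uniform chain this is $1/(2e\ln 2\cdot t^{2})$. For perceptrons under the uniform distribution on a sphere, $\Delta$ is the density of the densest sphere packing in $\mathbb R^d$.

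## 1. INTRODUCTION

A learning curve follows one target and one distribution as the sample grows. Classical minimax lower bounds do not describe such a curve, since they select a new target at each sample size. Schuurmans [16, Theorem 4] removed this defect for continuous chains. His basic example is the *uniform chain*: the segments $[0,\theta]$ under the uniform distribution on $[0,1]$. There every learner has error at least a constant times $1/t$, infinitely often, on some fixed target.

Antos and Lugosi [1] proved such bounds for many parametric classes, and Bousquet *et al.* [4] classified the possible distribution-free rates. The refinement [3] identifies the coefficient of $1/t$ up to a universal factor. It also shows that, as in [16], the hard domain distribution can be chosen before the learner.

### 1.1. *Issue*

All of these lower bounds hold only for infinitely many $t$. Schuurmans introduces a special symbol $\Omega'$ for this, and explains why after his Definition 1: a learner that runs repeatedly through a countable class is exactly right infinitely often.

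That explanation does not reach the uniform chain, which is uncountable. A learner might still run through *approximations* to all targets, using the data to choose among many widely spaced guesses at once. How good can such guesses be? Equivalently, what is the best lower bound that survives when $\Omega'$ is replaced by the ordinary $\Omega$? We call a bound of this kind *persistent*.

### 1.2. *Results*

Section 3 determines the exponent of the best persistent bound for every compact concept space with polynomial covering numbers (Corollary 1). It is the infimum of those $a$ for which some prior gives each small ball of radius $r^a$ at most an $r$ fraction of the mass of the concentric ball of radius $r$. The exponent is at least $1+1/d$ for every class of VC dimension $d$ and every distribution (Corollary 2). For chains it takes every value in $[2,\infty]$.

Section 4 finds the exact rate and constant for smooth spaces (Theorems 4 and 5). For the uniform chain, writing $\mathrm{Err}_t$ for expected error, the result reads

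$$\min_L\ \sup_{c}\ \liminf_{t\to\infty}\ t^2\,\mathrm{Err}_t(L,c)=\frac1{2e\ln 2}=0.2653\ldots$$

The optimum can be reached by modifying any given learner, at a cost of only $O(1/t)$ at the remaining sample sizes. Section 5 shows that the exceptional sample sizes are necessarily rare.

### 1.3. *Significance and Related Work*

Corollary 2 shows that no $1/t$ lower bound for a VC class in which the distribution precedes the learner, such as those of [3, 16], can be extended to all large $t$. Our other results identify what holds instead. We know of no earlier determination of the persistent exponent or constant. Bounds at all sample sizes are known when the target is unrestricted [7, Theorem 7.2]. The recent fixed-marginal lower bounds of [6] allow the labelling to change with $t$.

Our problem resembles Diophantine approximation, with Theorem 5 in the role of the theorems of Dirichlet and Hurwitz, and Theorem 4 supplying badly approximable targets. Several of our tools are borrowed:

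- The learner combines Hodges' superefficient estimator (see [11]) with learning from a finite net [2].
- The duality in Section 3 is in the spirit of Frostman's lemma [13].
- The lower bound in Section 4 adapts the dyadic local lemma argument of Peres and Schlag [14].
- The matching construction uses a Vitali-type covering, together with the recursion behind the sharp threshold for the local lemma [12, 17].

The main work lies in showing that learners can realize the extremal case of the local lemma and an optimal packing simultaneously, with no loss in the constant.

## 2. FORMAL MODEL

A *concept space* $(C,\mathrm P)$ is a nonempty class of measurable subsets of a domain, together with a distribution on that domain. It carries the metric $d_{\mathrm P}(c,c')=\mathrm P(c\triangle c')$. Concepts at distance zero have the same learning curves, and we identify them.

We write $B(c,r)$ and $\bar B(c,r)$ for open and closed balls, and $N_\alpha$ for the least number of open $\alpha$-balls that cover $C$. A set is *$h$-separated* if its points are at mutual distances at least $h$.

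A learner $L$ receives $t$ independent objects from $\mathrm P$, labelled by a target $c\in C$, and returns a measurable set. It may depend on $C$ and $\mathrm P$, may randomize, and may return sets outside $C$. The expected distance from its hypothesis to $c$ is denoted $\mathrm{Err}_t(L,c)$.

**DEFINITION 1 (Persistent Exponent).** Let $a(C,\mathrm P)$ be the supremum of those $b$ for which some learner $L$ has the following property: for each $c\in C$, there are infinitely many $t$ with $\mathrm{Err}_t(L,c)\le t^{-b}$.

Thus if $b>a(C,\mathrm P)$, every learner has a target on which its error exceeds $t^{-b}$ at all large $t$.

Two lemmas reduce the problem to geometry. (All lemmas are proved in the appendix.) The first is the inequality behind [16, Proposition 2].

**LEMMA 1.** *If $d_{\mathrm P}(c,c')=p$, then $\mathrm{Err}_t(L,c)+\mathrm{Err}_t(L,c')\ge p(1-p)^t$ for every $L$.*

So the targets on which a learner does very well form small, well separated clusters. Conversely, the following strategy does very well near any sufficiently separated set.

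**Strategy SNAP.** The parameters are a learner $L_0$, an integer $M$, and finite sets $G_t\subset C$. Given $t$ examples, return the first member of $G_t$ that misclassifies at most $M$ of them. If there is none, return the hypothesis of $L_0$.

We take $G_t=\varnothing$ whenever it is not specified.

**LEMMA 2.** *Let $g_0$ be a member of $G_t$ nearest to $c$, at distance $u$. Put*

$$f_t(p)=e^Mp(1+tp)^Me^{-tp},\qquad S_t(c)=\sum_{g\in G_t\setminus\{g_0\}}f_t\big(d_{\mathrm P}(g,c)\big).$$

*Then*

$$\mathrm{Err}_t(\mathsf{SNAP},c)\le S_t(c)+u+(tu)^{M+1},\tag{1}$$

$$\mathrm{Err}_t(\mathsf{SNAP},c)\le S_t(c)+\mathrm{Err}_t(L_0,c)+O(1/t),\tag{2}$$

*where the implied constant depends only on $M$.*

We call an instance of SNAP *safe* if its error is at most $\mathrm{Err}_t(L_0,c)+O(1/t)$, uniformly in $c$.

## 3. EXACT EXPONENT

**DEFINITION 2 (Diffuse Prior).** Let $a>1$. A Borel probability measure $\mathrm Q$ on $C$ is *$a$-diffuse* if there is a $k_0$ such that

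$$\mathrm Q\big(B(c,r^a)\big)\le r\,\mathrm Q\big(\bar B(c,r)\big)\quad\text{for all }c\in C\text{ and all }r=2^{-k},\ k\ge k_0.\tag{3}$$

### 3.1. *Spaces with a Diffuse Prior*

**THEOREM 1 (Diffuse LB).** *Let $(C,\mathrm P)$ be compact, with an $a$-diffuse prior $\mathrm Q$, and let $b>a$. For every learner $L$, $\mathrm Q$-almost every $c$ satisfies $\mathrm{Err}_t(L,c)>t^{-b}$ for all large $t$.*

*Proof.* Choose $\varepsilon>0$ with $a(1+\varepsilon)<b$. Let $E_t=\{c:\mathrm{Err}_t(L,c)\le t^{-b}\}$, and let $r$ be the power of two in $[t^{-1-\varepsilon},2t^{-1-\varepsilon})$. For large $t$ and $r^a\le p\le 2r$ we have

$$p(1-p)^t\ge r^a/2>2t^{-b}.$$

By Lemma 1, no two members of $E_t$ are at such a distance $p$.

Take a maximal set $G\subset E_t$ whose mutual distances exceed $2r$. The balls $B(g,r^a)$, $g\in G$, then cover $E_t$, while the balls $\bar B(g,r)$ are disjoint. By (3), $E_t$ has outer measure at most $r<2t^{-1-\varepsilon}$. The Borel–Cantelli lemma completes the proof. ∎

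### 3.2. *Spaces without a Diffuse Prior*

Diffuse priors turn out to be the only obstruction.

**THEOREM 2 (General UB).** *Let $(C,\mathrm P)$ be compact, with $N_\alpha=O(\alpha^{-d})$ for some $d>0$. Suppose it has no $a$-diffuse prior, where $a>1$. Then for every $b<a$ and every $L_0$ there is a safe instance of SNAP such that each $c\in C$ has $\mathrm{Err}_t(\mathsf{SNAP},c)\le t^{-b}$ for infinitely many $t$.*

*Proof.* The constraints (3) are linear in $\mathrm Q$, and their infeasibility yields a finite schedule of guesses.

**LEMMA 3.** *For every $k_0$ there are $k_1\ge k_0$ and finite sets $G_{k,i}\subset C$, for $k_0\le k\le k_1$ and $1\le i\le 2^k$, with two properties. Each $G_{k,i}$ is $2^{-k-2}$-separated. Each $c\in C$ lies within $2^{1-ak}$ of $G_{k,i}$ for some $k,i$.*

Choose $\varepsilon>0$ with $a'=a/(1+\varepsilon)>\max(b,1)$, and $M$ with $(M+1)(a'-1)\ge a'$. Use the sets $G_{k,i}$ as $G_t$ at $2^k$ different integers

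$$t\in\big[2^{(1+\varepsilon)k},\,2^{(1+\varepsilon)(k+1)}\big).$$

Repeat this indefinitely, each time taking $k_0$ larger than the previous $k_1$.

At these sample sizes, $t^{-1/(1+\varepsilon)}\le 2^{-k}\le2t^{-1/(1+\varepsilon)}$. The covering hypothesis gives $|G_t|\le t^{O(1)}$. For any $c$, all members of $G_t$ other than the nearest are at distance at least $2^{-k-3}$ from $c$. Hence

$$S_t(c)\le t^{O(1)}\exp\big(-t^{\varepsilon/(1+\varepsilon)}/8\big),$$

and (2) shows that the strategy is safe. In each repetition, each target meets a sample size with $u=O(t^{-a'})$. There (1) gives error $O(t^{-a'})=o(t^{-b})$. ∎

**PROPOSITION 3.** *If $N_\alpha=O(\alpha^{-d})$ and an $a$-diffuse prior exists, then $a\ge1+1/d$.*

*Proof.* Starting from a large $k_0$, let $k_{i+1}=\lceil ak_i\rceil+1$. Iterating (3) shows that each ball of radius $2^{-k_n}$ has mass at most $2^{-(k_0+\dots+k_{n-1})}$. Since $k_{i+1}-k_i\le(a-1)k_i+2$,

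$$k_0+\dots+k_{n-1}\ge\frac{k_n-k_0-2n}{a-1}=(1-o(1))\frac{k_n}{a-1}.$$

But $O(2^{dk_n})$ of these balls cover $C$, so $d\ge1/(a-1)$. ∎

Together, the three results give the following formula, with $\inf\varnothing=\infty$.

**COROLLARY 1 (Exact Exponent).** *If $(C,\mathrm P)$ is compact and $N_\alpha=O(\alpha^{-d})$, then*

$$a(C,\mathrm P)=\inf\{a>1:\ C\text{ carries an }a\text{-diffuse prior}\}\ \ge\ 1+1/d.$$

A class of VC dimension $d$ has $N_\alpha=O(\alpha^{-d})$ under every distribution [9]. Its closure in the complete metric space of measurable sets is therefore compact, with the same covering bound. We may apply Theorem 2 to that closure, taking for $L_0$ the one-inclusion strategy, whose error is $O(d/t)$ [10].

**COROLLARY 2.** *Let $C$ have VC dimension $d$, $1\le d<\infty$. For every $\mathrm P$ and every $b<1+1/d$, there is a learner whose error on each target is $O(1/t)$ throughout and at most $t^{-b}$ infinitely often.*

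Suppose a compact space has a prior with $\mathrm Q(B(c,r))=\Theta(r^d)$ uniformly in $c$. This prior is $a$-diffuse for all $a>1+1/d$, and $N_\alpha=\Theta(\alpha^{-d})$. The exponent is then exactly $1+1/d$. In particular, restricting the endpoints of the uniform chain to a self-similar Cantor set of dimension $d\in(0,1)$ realizes every exponent in $(2,\infty)$.

Covering numbers alone do not determine the exponent. The endpoints $\{0\}\cup\{n^{1-1/d}:n\ge1\}$ also give $N_\alpha=\Theta(\alpha^{-d})$, but this chain is countable, so its exponent is infinite.

## 4. EXACT CONSTANT

**DEFINITION 3 (Packing Density).** Given a norm on $\mathbb R^d$, normalize volume $|\cdot|$ so that its unit ball has volume 1. The *packing density* of the norm is the limit, as $w\to\infty$, of the maximum size of a 2-separated subset of $[0,w]^d$ divided by $|[0,w]^d|$.

This is the usual optimal density of a packing by translates of the unit ball [15]. It lies in $[2^{-d},1]$.

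**DEFINITION 4 (Smooth Space).** An *$\varepsilon$-chart* for a norm is a map $\chi$ from a closed axis-parallel cube $K\subset\mathbb R^d$ of positive volume into $C$, such that

$$(1+\varepsilon)^{-1}\|v-w\|\le d_{\mathrm P}(\chi(v),\chi(w))\le(1+\varepsilon)\|v-w\|.$$

A compact concept space is *smooth of dimension $d$* if each $c\in C$ is assigned a norm on $\mathbb R^d$ that admits, for every $\varepsilon>0$, an $\varepsilon$-chart whose image is a neighborhood of $c$. The *density* $\Delta$ of the space is the infimum of the packing densities of these norms.

There are three basic examples.

1. The uniform chain has $d=1$ and $\Delta=1$.
2. The product of $d$ uniform chains, on $d$ equally likely copies of $[0,1]$, is a cube with metric $\|v-w\|_1/d$. Its VC dimension is $d$, so the exponent in Corollary 2 cannot be improved.
3. For perceptrons $\{x:\langle w,x\rangle\ge0\}$ with $x$ uniform on the unit sphere in $\mathbb R^{d+1}$, distance is the angle between weight vectors divided by $\pi$. The space is a round sphere, and $\Delta$ is the Euclidean sphere packing density in dimension $d$.

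Put

$$\varphi(t)=\frac{(\ln t)^{1-1/d}}{t^{1+1/d}},\qquad \ell=\ln\Big(1+\frac1d\Big),\qquad\kappa=\frac{(e\Delta\ell)^{-1/d}}{2d}.$$

Both bounds come from one covering problem. Take a norm of packing density $\Delta_0$ and constants $A,H>0$, and set

$$\psi_t=A\varphi(t),\qquad h_t=\frac{H\ln t}{t},\qquad\gamma=\Delta_0(2A/H)^d.$$

Balls of radius $\psi_t$ with $h_t$-separated centers can fill, asymptotically, the fraction

$$\Delta_0\Big(\frac{2\psi_t}{h_t}\Big)^d=\frac{\gamma}{t\ln t}\tag{4}$$

of a cube. We call $(A,H)$ *subcritical* if $\gamma\ell<1/e$, and *supercritical* if $\gamma\ell>1/e$. When $\Delta_0=\Delta$ and $H=1/d$, the boundary is $A=\kappa$.

### 4.1. *Targets That Escape Every Guess*

The fractions (4) have a divergent sum, so the union bound used for Theorem 1 is no longer available.

**THEOREM 4 (Smooth LB).** *Let $(C,\mathrm P)$ be smooth of dimension $d$ and density $\Delta$, and let $0<A_0<\kappa$. There is a $T$ such that every learner $L$ has a target $c$ with*

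$$\mathrm{Err}_t(L,c)>A_0\varphi(t)\quad\text{for all }t\ge T.$$

*Proof.* We first make the clustering in Lemma 1 precise.

**LEMMA 4.** *Fix any $A_0>0$ and $\varepsilon\in(0,1)$. For all $t$ beyond a bound depending only on $A_0,\varepsilon,d$, any two targets on which a learner has error at most $A_0\varphi(t)$ are at distance either at most $2(1+\varepsilon)A_0\varphi(t)$ or at least $(1-\varepsilon)(\ln t)/(dt)$.*

Since $A_0<\kappa$, we can choose one of the assigned norms, and then $\varepsilon$, so that

$$A=(1+\varepsilon)^2A_0,\qquad H=\frac{1-\varepsilon}{(1+\varepsilon)d}$$

is subcritical. Take an $\varepsilon$-chart $\chi:K\to C$ for that norm, and let

$$E_t=\{v\in K:\mathrm{Err}_t(L,\chi(v))\le A_0\varphi(t)\}.$$

By Lemma 4, for large $t$ these sets meet the hypothesis of the next lemma.

**LEMMA 5.** *Let $(A,H)$ be subcritical and let $K$ be a cube. The following holds for all large $T$. If $E_t\subset K$, $t\ge T$, are sets in which every distance is at most $2\psi_t$ or at least $h_t$, then $\bigcup_{t\ge T}E_t\ne K$.*

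The image of an uncovered point is the required target. ∎

### 4.2. *Guesses That Reach Every Target*

**THEOREM 5 (Smooth UB).** *Let $(C,\mathrm P)$ be smooth of dimension $d$ and density $\Delta$. For every $L_0$ there is a safe instance of SNAP with*

$$\liminf_{t\to\infty}\frac{\mathrm{Err}_t(\mathsf{SNAP},c)}{\varphi(t)}\le\kappa\quad\text{for every }c\in C.$$

*Proof.* The central fact is that Lemma 5 is sharp.

**LEMMA 6.** *Let $(A,H)$ be supercritical and let $K$ be a cube. For every $T$ there are a finite $T'$ and $h_t$-separated sets $V_t\subset K$, $T\le t\le T'$, such that every point of $K$ is within $\psi_t$ of $V_t$ for some $t$.*

Set $M=d+1$ and fix $A_0>\kappa$. Choose $A\in(\kappa,A_0)$ and $\varepsilon>0$ so that $(1+\varepsilon)A<A_0$, and so that $(A,H)$ with $H=(1+\varepsilon)^2/d$ is supercritical for density $\Delta$. It is then supercritical for every assigned norm.

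By compactness, finitely many $\varepsilon$-charts cover $C$. Take one of them, apply Lemma 6, and put $G_t=\chi(V_t)$. This set is $h$-separated in $d_{\mathrm P}$, where $h=(1+\varepsilon)(\ln t)/(dt)$. Comparing volumes in $K$ shows that a $d_{\mathrm P}$-ball of radius $kh$ contains $O(k^d)$ of its members.

Suppose all members of $G_t$ other than the nearest are at distance at least $\lambda h$ from $c$, where $1/2\le\lambda\le1$. Summing over shells of width $\lambda h$ gives

$$S_t(c)\le\sum_{k\ge1}O\big(k^{d+1}h\,(k\ln t)^M\big)\,t^{-k\lambda(1+\varepsilon)/d}\le t^{-1-\lambda(1+\varepsilon)/d+o(1)},$$

uniformly in $c$ and $\lambda$. We can always take $\lambda=1/2$, so $S_t(c)\le1/t$ if $T$ is large.

For each $c$ in the image of the chart, some $t\in[T,T']$ has $u\le(1+\varepsilon)A\varphi(t)$. At that $t$ we can take $\lambda=1-u/h=1-o(1)$, which gives $S_t(c)=o(\varphi(t))$. Also

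$$(tu)^{M+1}\le t^{-1-2/d+o(1)}=o(\varphi(t)).$$

So if $T$ is large, (1) gives error at most $A_0\varphi(t)$.

Treat the finitely many charts in successive, disjoint ranges of sample sizes. Then repeat the construction for a sequence $A_0\downarrow\kappa$. This proves the stated limit, and safety follows from (2). ∎

**COROLLARY 3 (Exact Constant).** *For every smooth concept space of dimension $d$ and density $\Delta$,*

$$\min_L\ \sup_{c\in C}\ \liminf_{t\to\infty}\ \frac{t^{1+1/d}}{(\ln t)^{1-1/d}}\,\mathrm{Err}_t(L,c)=\frac1{2d}\Big(e\,\Delta\,\ln\big(1+\tfrac1d\big)\Big)^{-1/d}.$$

Evaluating this constant for perceptrons with $d+1$ inputs is therefore equivalent to finding the optimal sphere packing density in $\mathbb R^d$. It is explicit for $d=1,2,3,8,24$, where $\Delta$ equals $1$, $\pi/\sqrt{12}$, $\pi/\sqrt{18}$, $\pi^4/384$ and $\pi^{12}/12!$, respectively [5, 8, 15, 18].

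## 5. FREQUENCY OF GOOD SAMPLE SIZES

These results do not predict that experiments on the uniform chain will show quadratic convergence. A typical target has very few sample sizes at which the error is that small.

**PROPOSITION 6.** *Fix a learner for the uniform chain and $A_0>0$. For a uniformly random target, the expected number of $t\le T$ with $\mathrm{Err}_t\le A_0/t^2$ is at most $(2A_0+o(1))\ln\ln T$.*

*Proof.* By Lemma 4, for large $t$ the qualifying targets lie in at most $1+t/((1-\varepsilon)\ln t)$ intervals, each of length $2(1+\varepsilon)A_0/t^2$. Sum over $t\le T$ and let $\varepsilon\to0$. ∎

## 6. DISCUSSION AND RESEARCH DIRECTIONS

A rational lower bound that holds infinitely often has the same exponent in every dimension. The persistent bound retains more of the geometry: on a smooth space, its exponent determines the dimension and its constant determines the packing density.

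Our learners use their knowledge of $\mathrm P$. This is appropriate for lower bounds in which the distribution is fixed first, but our upper bounds make no claim about a distribution chosen after the learner.

For fractal spaces we have determined only the exponent, and it would be interesting to find the exact rate and constant for a Cantor chain. Spaces with superpolynomial covering numbers also remain open, because there separation alone need not let a learner identify a member of $G_t$. Finally, the sets in Lemma 6 come from a probabilistic argument, and we do not know an arithmetic construction that attains $1/(2e\ln2)$.

## APPENDIX A: PROOFS OF LEMMAS

*Proof of Lemma 1.* Use the same objects and internal randomness for both targets. With probability $(1-p)^t$, no object falls in $c\triangle c'$. The two hypotheses then coincide, and their errors sum to at least $p$ by the triangle inequality. ∎

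*Proof of Lemma 2.* Call $g$ *accepted* if it misclassifies at most $M$ examples. If $d_{\mathrm P}(g,c)=p$, this has probability

$$\sum_{i\le \min(M,t)}\binom ti p^i(1-p)^{t-i}\le e^M(1+tp)^Me^{-tp}.$$

The error of SNAP is at most the sum of the errors of the accepted concepts, plus the error of $L_0$ in the event that $g_0$ is not accepted. The concepts other than $g_0$ contribute at most $S_t(c)$ in expectation. The contribution of $g_0$ is at most $u$, and also at most $\sup_pf_t(p)=O(1/t)$. The last contribution is at most $\mathrm{Err}_t(L_0,c)$, and also at most $\binom t{M+1}u^{M+1}\le(tu)^{M+1}$. ∎

*Proof of Lemma 3.* Increase $k_0$ so that $r^a\le r/4$ whenever $r\le2^{-k_0}$. Each constraint in (3) defines a weakly closed set of priors, since the ball on the left is open and the ball on the right is closed. The space of priors is weakly compact. Hence finitely many constraints, with centers $c_j$ and dyadic radii $r_j\le2^{-k_0}$, are already infeasible. Put

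$$F_j(c)=\mathbf 1[d_{\mathrm P}(c,c_j)<r_j^a]-r_j\,\mathbf 1[d_{\mathrm P}(c,c_j)\le r_j].$$

The vector $(F_j(c))_j$ takes finitely many values, and every prior gives some $F_j$ positive mean. By the minimax theorem for finite games, there are weights $w_j\ge0$ with $\sum_jw_jF_j(c)>0$ for all $c$.

Let $\mu_k$ place mass $w_j$ at $c_j$ for each $j$ with $r_j=2^{-k}$. Grouping the sum by radius shows that $C$ is covered by finitely many of the sets

$$C_k=\big\{c:\mu_k(B(c,r^a))>r\,\mu_k(\bar B(c,r))\big\},\qquad r=2^{-k}.$$

Let $Y_k$ be a maximal $2r^a$-separated subset of $C_k$. It is finite, and each member of $C_k$ is within $2r^a$ of it.

Fix $x\in Y_k$, and consider the points $y\in Y_k$ with $d_{\mathrm P}(x,y)\le r/4$, including $x$ itself. Their balls $B(y,r^a)$ are disjoint, and

$$B(y,r^a)\subset\bar B(x,r/2)\subset\bar B(y,r).$$

Each $B(y,r^a)$ therefore carries more than an $r$ fraction of the positive mass $\mu_k(\bar B(x,r/2))$. So there are fewer than $2^k$ such points $y$. Greedy coloring now splits $Y_k$ into $2^k$ sets, possibly empty, each of which is $r/4$-separated. ∎

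*Proof of Lemma 4.* At $p=2(1+\varepsilon)A_0\varphi(t)$, the function $p(1-p)^t$ equals $(1-o(1))p$. At $p=(1-\varepsilon)(\ln t)/(dt)$ it equals $t^{-1-(1-\varepsilon)/d+o(1)}$. For large $t$, both values exceed $2A_0\varphi(t)$. The function is unimodal, so the same holds between these two points. Now apply Lemma 1. ∎

*Proof of Lemma 5.* Choose $\varepsilon>0$ and $0<\sigma<d/(d+1)$ so that $\gamma'=(1+\varepsilon)^{d+1}\gamma$ satisfies $e\gamma'\ln(1/\sigma)<1$. Put

$$\delta_t=\frac{\gamma'}{t\ln t},\qquad s=s(t)=\lfloor t^\sigma\rfloor.$$

Let $\mathcal D_t$ be the coarsest dyadic subdivision of $K$ into closed cubes of diameter at most $\varepsilon\psi_t$. For large $t$ these subdivisions are successively refined, and their cells have diameter greater than $\varepsilon\psi_t/2$. Let $F_t$ be the union of the cells of $\mathcal D_t$ that meet $E_t$.

**P1.** *For large $t$, every $W\in\mathcal D_{s(t)}$ satisfies $|F_t\cap W|\le\delta_t|W|$.*

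Assume P1 for the moment. Put $U_t=K$ for $t<T$. For $t\ge T$, let $U_t$ be the union of the cells of $\mathcal D_t$ that lie in $U_{t-1}$ and miss $E_t$. Since $U_{t-1}\subset U_s$, and $U_s$ is a union of cells of $\mathcal D_s$, P1 gives

$$|U_{t-1}|-|U_t|\le\delta_t|U_s|.\tag{5}$$

As $t\to\infty$,

$$\prod_{s<i<t}(1-e\delta_i)\longrightarrow\exp\big(-e\gamma'\ln(1/\sigma)\big)>1/e.$$

Take $T$ so large that for $t\ge T$ all factors are positive and the product exceeds $1/e$.

We claim that $|U_t|\ge(1-e\delta_t)|U_{t-1}|$. This is trivial before time $T$. If it holds before time $t\ge T$, then $|U_{t-1}|\ge|U_s|/e$, and (5) proves it at time $t$. Thus the nested compact sets $U_t$ are all nonempty. A point of their intersection lies in no $E_t$ with $t\ge T$.

*Proof of P1.* Once $4\psi_t<h_t$, being within distance $2\psi_t$ is an equivalence relation on $E_t$. The cells meeting one class form a compact set $Z$ of diameter at most $2(1+\varepsilon)\psi_t$. The Brunn–Minkowski inequality gives

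$$2^d|Z|\le|Z-Z|\le(\operatorname{diam}Z)^d,$$

so $|Z|\le(1+\varepsilon)^d\psi_t^d$.

Choose one point from each class whose set $Z$ meets $W$. These points are $h_t$-separated and lie within $2(1+\varepsilon)\psi_t$ of $W$. The side of $W$ is $t^{-\sigma(1+1/d)+o(1)}$, so its ratio to $h_t$ tends to infinity. By Definition 3, the number of points is at most $(1+o(1))\Delta_0(2/h_t)^d|W|$, uniformly in $E_t$. Multiplying the two bounds and using (4) proves P1. ∎

*Proof of Lemma 6.* By Definition 3, there are $\varepsilon\in(0,1)$ and a periodic $2(1+\varepsilon)$-separated set $\Lambda\subset\mathbb R^d$, with $\Delta'$ points per unit volume, such that $\gamma'=\Delta'(2A/H)^d$ satisfies $\gamma'\ell>1/e$. (Repeat an optimal configuration in a large cube, leaving a margin, and dilate slightly.) Choose an integer $m\ge2$ so large that

$$\delta:=\frac1{e(m-1)}\ <\ \delta':=\frac{\gamma'\ell}{m+2}.$$

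Put $\rho=(1+1/d)^{1/(m+2)}$, so that $\delta'=\gamma'\ln\rho$.

Let $n$ be large and put $T_j=2^{n\rho^j}$. Define the closed *cells of level $j$* by dividing each edge of $K$ into $2^{\lceil n\rho^j\rceil}$ equal parts. They have diameter $\Theta(1/T_j)$. *Stage $j$* consists of the sample sizes $T_{j-1}\le t<T_j$.

All asymptotic notation below refers to $n\to\infty$ with $j$ fixed. Since $T_{j-1}^{1+1/d}=T_{j+m+1}$, throughout stage $j$ we have

$$h_tT_j\to\infty,\qquad\psi_tT_{j+m}\le2^{-\Omega(n)}.\tag{6}$$

Also, the sum of $\gamma'/(t\ln t)$ over the stage tends to $\delta'$.

**P2.** *Fix $j\ge1$ and let $n$ be large. Suppose $D$ is a union of cells of level $j+m$ that fills at most a fraction $(\delta+\delta')/2$ of each cell of level $j$. Then there are $h_t$-separated sets $V_t\subset K$, for $t$ in stage $j$, whose closed $\psi_t$-neighborhoods cover $D$.*

We first deduce the lemma. Put $y_j=0$ for $j\le0$. Define $y_1,y_2,\ldots$ by

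$$y_j\prod_{i=j-m+1}^{j-1}(1-y_i)=\delta,$$

stopping at the first $J$ with $y_J\ge1$. The sequence is nondecreasing by induction, because $y_{j+1}/y_j=(1-y_{j-m+1})/(1-y_j)$. If it never stopped, its limit $y\in[0,1]$ would satisfy

$$\delta=y(1-y)^{m-1}\le\frac{(1-1/m)^m}{m-1}<\frac1{e(m-1)}=\delta.$$

So $J$ is finite, and it depends only on $m$.

Start with $U_0=K$. At stage $j\le J$, the set $U_{j-1}$ is a union of cells of level $j+m-1$. From each of them, select the same fraction $x_j$ of its subcells of level $j+m$. Let $D_j$ be the union of the selected subcells, and $U_j$ the union of the others. The number of subcells tends to infinity with $n$, so we can take $x_j=y_j+o(1)$ for $j<J$. We take $x_J=1$, and write $x_j=0$ for $j\le0$.

The fraction of a level-$j$ cell filled by $D_j$ is either zero or

$$x_j\prod_{i=j-m+1}^{j-1}(1-x_i)\le\delta+o(1).$$

Thus P2 applies to each $D_j$. Since $K=D_1\cup\dots\cup D_J$, and $T_0\ge T$ for large $n$, the lemma follows.

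*Proof of P2.* We first decide when each cell of level $j$ may receive a ball, and then decide where to put the balls.

Translate $\Lambda$ by a uniformly random vector modulo its periods and scale it by $h_t/2$, independently for each $t$ in the stage. A level-$j$ cell $W$ is *served* at time $t$ if it contains a point of the resulting set. Almost surely no such point lies on a cell boundary.

By (6), $\operatorname{diam}W\le\varepsilon h_t/2$ for large $n$. So $W$ contains at most one point, and it is served with probability $\Delta'(2/h_t)^d|W|$. Distinct cells served at the same time are at distance at least $h_t$. We may therefore place one center anywhere in each served cell and retain the required separation.

For fixed $W$, the variables $\psi_t^d\,\mathbf 1[W\text{ is served at }t]/|W|$ are independent. They have means $\gamma'/(t\ln t)$, with bounded sum, and they are at most $2^{-\Omega(n)}$ by (6). By Bernstein's inequality, their sum over any interval $I$ of the stage is within $1/n$ of its mean, except with probability $\exp(-2^{\Omega(n)})$. There are only $2^{O(n)}$ pairs $(W,I)$. Hence we can fix the translations so that, uniformly over these pairs,

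$$\sum_{t\in I:\ W\text{ served at }t}\psi_t^d=|W|\Big(\sum_{t\in I}\frac{\gamma'}{t\ln t}+o(1)\Big).\tag{7}$$

In particular, the balls available to $W$ have total volume $(\delta'+o(1))|W|$.

Now fix $W$, and let $D_W$ be the union of the cells of $D$ inside it. We place the available closed balls in order of time, hence of decreasing radius, in two phases.

In the first phase, put each ball inside a cell of $D_W$, disjoint from the balls already placed. This uses volume at most $|D_W|\le(\delta+\delta')|W|/2$. So there is a first service time $\tau$ at which it is impossible. Let $\Sigma$ be the union of the boundaries of the balls placed so far and of the level-$(j+m)$ cells in $W$. Every uncovered point of $D_W$ is within $\psi_\tau$ of $\Sigma$, since otherwise the next ball could be centered there.

The $2\psi_\tau$-neighborhood of $\Sigma$ has volume $o(|W|)$, uniformly in $D$ and $W$. It has three parts.

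1. The cell boundaries contribute $o(|W|)$, by (6).
2. A ball placed at a time $t\le\tau/n$ has radius $\psi_t\ge n\psi_\tau$, since $t\psi_t$ is eventually decreasing. The neighborhood of its boundary has $O(1/n)$ times its volume. These balls are disjoint, so together they contribute $O(|W|/n)$.
3. A ball placed at a time $\tau/n<t<\tau$ contributes at most $3^d\psi_t^d$. The sum of $1/(t\ln t)$ over this range is $O((\ln n)/n)$. By (7), these balls contribute $o(|W|)$.

In the second phase, which starts at time $\tau$, center each ball at an uncovered point of $D_W$, as long as one exists. The radii decrease and each center lies outside all earlier balls, so the concentric balls of half the radius are disjoint. They lie in the $2\psi_\tau$-neighborhood of $\Sigma$. The second phase therefore uses volume $o(|W|)$.

The two phases together use volume at most $((\delta+\delta')/2+o(1))|W|$, which is less than the volume available. The process must therefore stop because $D_W$ is covered. Taking $V_t$ to be the set of centers placed at time $t$, over all $W$, proves P2. ∎
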